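# Inhibition Determines What a Trending Discrete Hawkes Model Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Hawkes models split the intensity of a count series into a baseline and a response to past counts. In the model of Brisley, Ross and Paulin, the baseline may contain a linear trend, the response may take either sign, and the counts are negative binomial. We ask whether a long record determines the split when the trend is positive. If the kernel is nonnegative, no method estimates the level, seasonal or covariate coefficients consistently. If even one lag is inhibitory, the maximum a posteriori (MAP) estimator is consistent for all coefficients. For almost every inhibitory parameter we find its joint limit law, which involves three optimal rates: $\sqrt{\log T}$ for the bounded part of the baseline, $\sqrt T$ for the slope, and $T$ for the shape of the kernel. Although the likelihood is smooth, the limit for the shape is built from a Poisson process, and the posterior does not become Gaussian.

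## 1 Introduction

Hawkes processes (Hawkes, 1971) describe events whose occurrence changes the rate of later events. Their discrete-time versions are fitted to binned counts, often to separate background variation from feedback. The Gaussian Process Discrete Hawkes Process (GP-DHP) of Brisley et al. (2025) does this with a seasonal-plus-linear baseline, a signed kernel, a softplus link and negative-binomial observations. Extending a stability argument of Costa et al. (2024), its authors show that the mean grows at most linearly when the positive mass of the kernel is below one. They also note that the fitted decomposition depends on the prior. It is natural to ask whether this dependence disappears as a trending record grows.

Existing likelihood theory for softplus count autoregressions concerns stationary processes and gives Gaussian limits at rate $\sqrt T$ (Weiß et al., 2022; Lu and Zhu, 2026). For trending counts, Doukhan et al. (2022) establish mixing, and Debaly et al. (2023) also study least squares.

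Three phenomena in other models are close to ours. An additive parameter can escape estimation in explosive models with multiplicative noise (Berkes et al., 2009; Francq and Zakoïan, 2012). The intercept of a unit-root count model can be estimated at rate $\sqrt{\log T}$ when the variance grows linearly with the mean (Lu and Ispány, 2026). Finally, discontinuities at a threshold or support boundary produce rate $T$ and Poisson-type limits (Chan, 1993; Chernozhukov and Hong, 2004).

In this paper, we show that versions of all three occur in the trending GP-DHP, and that the signs of the kernel decide which. The negative result for nonnegative kernels is elementary. The main contribution is the theory under inhibition, where a smooth likelihood acquires a singularity as the counts grow. We follow the likelihood-ratio method of Ibragimov and Has'minskii (1981). The main new ingredient is a sharp estimate of how often the latent intensity returns to the bend of the link.

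Section 2 recalls the model, Section 3 describes its behavior under a trend, and Section 4 states the results. Section 5 gives examples and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Discrete Hawkes Background

Let $N_1,N_2,\dots$ be counts with history $\mathcal F_t$, let $N_t=0$ for $t\le0$, and put $X_t=(N_{t-1},\dots,N_{t-D})^\top$. The model is

$$
N_t\mid\mathcal F_{t-1}\sim\mathrm{NB}\{h(\ell_t),\kappa\},\qquad \ell_t=b(t)+f^\top X_t,\qquad b(t)=\beta^\top z_t+at .
$$

Here $\mathrm{NB}\{\lambda,\kappa\}$ has mean $\lambda$ and variance $\lambda+\lambda^2/\kappa$, and $h(x)=s\log(1+e^{x/s})+\epsilon$. The constants $\kappa,s,\epsilon>0$ and the memory $D$ are fixed and known. The deterministic vector $z_t\in\mathbb R^J$ collects the constant, the harmonics and any covariates. Lag $d$ is *inhibitory* if $f_d<0$.

We write $p(n\mid x)$ for the mass function of $\mathrm{NB}\{h(x),\kappa\}$. Its Fisher information in $x$ is

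$$
\iota(x)=\frac{h'(x)^2}{h(x)+h(x)^2/\kappa}.
$$

This is asymptotic to $\kappa/x^2$ at $+\infty$ and is exponentially small at $-\infty$.

**Prior and estimator.** The parameter $\theta=(\beta,a,f)$ has any fixed nondegenerate Gaussian prior. This includes the GP-DHP prior at fixed positive scales. The MAP estimator $\hat\theta$ is any global maximizer of the posterior density given $N_1,\dots,N_T$. We write $P_\theta$ for the law of the whole sequence and $P^T_\theta$ for that of its first $T$ terms.

## 3 The Trending Model

Condition (A) is assumed throughout. The other two are used only where stated.

- **(A) Stable feedback with a trend.** We have $a>0$ and $R_+=\sum_d\max(f_d,0)<1$. The sequence $z_t$ is bounded, its first coordinate is one, and $n^{-1}\sum_{t\le n}z_tz_t^\top\to\Sigma\succ0$.
- **(B) No ties.** The negative coefficients of $f$ are distinct.
- **(C) No resonance.** For each inhibitory lag $j$ and integer $k\ne0$, we have $n^{-1}\sum_{t\le n}z_tz_t^\top\,\mathrm e(kb(t)/f_j)\to0$, where $\mathrm e(x)=\exp(2\pi\mathrm ix)$.

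If $z_t$ is periodic, (C) holds whenever the ratios $a/f_j$ are irrational. In general it holds for almost every $a$, given $\beta$ and $f$. Indeed, the summands are bounded and orthogonal as functions of $a$ on any interval of length $|f_j|$, so the strong law for orthogonal sequences applies.

**The limit chain.** Let $g$ be the gamma density with shape and rate $\kappa$, and put $L(y)=a+f^\top y$. For large $t$, the scaled window $W_t=X_t/t$ behaves like the Markov chain

$$
y\longmapsto\bigl(G\,L(y)_+,\,y_1,\dots,y_{D-1}\bigr),\qquad G\sim g. \tag{1}
$$

Since $\ell_t=tL(W_t)+O(1)$, the bend of the link corresponds to the hyperplane $\{L=0\}$.

**Proposition 3.1 (boundary measure).** *Suppose some lag is inhibitory. Then (1) has a unique invariant law $\pi$, and $\pi(L>0)>0$. Under (B), the weak limit*

$$
\nu=\lim_{\delta\downarrow0}\frac1{2\delta}\,\pi\bigl(\,\cdot\,\cap\{|L|<\delta\}\bigr)
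$$

*exists. Its total mass $\|\nu\|$ is finite and positive, it has a finite moment of some order greater than one, and its support spans $\mathbb R^D$.*

## 4 Inference

### 4.1 Consistency

**Theorem 4.1 (inhibition dichotomy).**

*(i) (No inhibition.) Suppose $f_d\ge0$ for all $d$. Then the laws $P_{(\beta,a,f)}$, $\beta\in\mathbb R^J$, are mutually absolutely continuous. Hence no nonconstant function of $\beta$ has a consistent estimator, even if $a$ and $f$ are known.*

*(ii) (Inhibition.) Suppose $f_d<0$ for some $d$. Then $\hat\theta\to\theta$ in probability.*

Brisley et al. maximize under a constraint $R_+\le1-\delta$. If the true kernel is inhibitory and satisfies this strictly, (ii) shows that the constraint is inactive with probability tending to one. The results below therefore also cover the constrained estimator.

### 4.2 Rates of Convergence

For $u=(u_1,u_2,u_3)\in\mathbb R^J\times\mathbb R\times\mathbb R^D$, define

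$$
\theta_u=\Bigl(1+\frac{u_2}{\sqrt T}\Bigr)\theta+\Bigl(\frac{u_1}{\sqrt{\log T}},\,0,\,\frac{u_3}T\Bigr),\qquad Z_T(u)=\frac{dP^T_{\theta_u}}{dP^T_\theta}.
$$

The map $u\mapsto\theta_u$ is an affine bijection.

**Theorem 4.2 (three rates).** *Suppose some lag is inhibitory and (B) holds. Then*

$$
\hat\beta-\beta=O_P\bigl((\log T)^{-1/2}\bigr),\qquad \hat a-a=O_P(T^{-1/2}),\qquad \hat f/\hat a-f/a=O_P(T^{-1}).
$$

*For each fixed $u$, $P_\theta^T$ is contiguous with respect to $P^T_{\theta_u}$. Hence no estimator has an error of smaller order, in any of the three components, along all the sequences $\theta_u$.*

For comparison, if every $f_d$ is positive, then $f/a$ cannot be estimated faster than $\sqrt T$ in the same sense (Appendix C).

**Interpretation.** Without inhibition, $\ell_t\ge at-O(1)$, so the information about $\beta$ is bounded by a multiple of $\sum t^{-2}$. With inhibition, a large count can cancel the trend, and $\ell_t$ is of order one with probability of order $1/t$. There are about $\log T$ such visits, and they carry the information about $\beta$. The few visits at times comparable to $T$ have $X_t$ of order $T$, so they locate the hyperplane $\{L=0\}$ to within $1/T$. Rescaling $(a,f)$ leaves this hyperplane fixed, and that one direction is learned at the ordinary rate.

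### 4.3 Limit Laws

Put

$$
I_1=\|\nu\|\Bigl(\int_{\mathbb R}\iota(x)\,dx\Bigr)\Sigma,\qquad I_2=\kappa\,\pi(L>0).
$$

Let $\{(\tau_i,y_i,x_i,n_i)\}$ be a Poisson process on $(0,1]\times[0,\infty)^D\times\mathbb R\times\mathbb N_0$ with intensity $\tau^{-1}d\tau\,\nu(dy)\,dx\,p(n\mid x)$. For $w\in\mathbb R^D$, define

$$
\Lambda(w)=\lim_{K\to\infty}\ \sum_{\tau_i\ge1/K,\ |x_i|\le K}\log\frac{p(n_i\mid x_i+\tau_iw^\top y_i)}{p(n_i\mid x_i)}. \tag{2}
$$

Let $\zeta_1\sim\mathcal N(0,I_1)$, $\zeta_2\sim\mathcal N(0,I_2)$ and the Poisson process be independent.

**Theorem 4.3 (Gaussian–Poisson limit).** *Suppose some lag is inhibitory and (B) and (C) hold. Then (2) converges in probability, locally uniformly in $w$, and:*

*(i) (Likelihood.) In the topology of locally uniform convergence, $\log Z_T$ converges in distribution to*

$$
\log Z(u)=u_1^\top\zeta_1-\tfrac12u_1^\top I_1u_1+u_2\zeta_2-\tfrac12I_2u_2^2+\Lambda(u_3).
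$$

*(ii) (MAP.) Almost surely $\Lambda$ has a unique maximizer, and*

$$
\Bigl(\sqrt{\log T}\,(\hat\beta-\beta),\ \sqrt T\bigl(\tfrac{\hat a}a-1\bigr),\ T\bigl(\hat f-\tfrac{\hat a}af\bigr)\Bigr)\Rightarrow\bigl(I_1^{-1}\zeta_1,\ \zeta_2/I_2,\ \arg\max\Lambda\bigr).
$$

*(iii) (Posterior.) The posterior density of $u$ converges in distribution, in $L^1$, to $Z/\int Z$. This density is almost surely not Gaussian.*

**Interpretation.** By (ii), $\sqrt T(\hat f-f)\Rightarrow\mathcal N(0,ff^\top/I_2)$. To first order, the only error in the fitted kernel is a common factor. By (iii), the total-variation distance from the posterior to the nearest Gaussian law has a strictly positive limit in distribution. A Laplace approximation, which Brisley et al. suggest as future work, is therefore not asymptotically exact for the joint posterior in this regime.

## 5 Examples

**One inhibitory lag.** Let $D=1$ and $f_1=-r<0$. Then $\nu$ is concentrated at $a/r$, and

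$$
\|\nu\|=\int_{\{L>0\}}\frac1{rL}\,g\Bigl(\frac a{rL}\Bigr)\,d\pi .
$$

Since $L\le a$, this constant is extremely small when $r$ is small and $\kappa$ is large. Weak inhibition restores consistency, but may need an impractically long record to do so.

**A nonnegative kernel.** One simulation of Brisley et al. uses $b(t)=0.5+0.001t$, a nonnegative kernel of mass $0.5$, and $\kappa=100$. Theorem 4.1(i) applies to it. As a rough calculation, ignore the curvature of the link and replace the intensity by its approximate mean $1+0.002t$. The information about the level is then about $1200$ at their sample size $T=6000$, and about $2300$ for an infinite record. Their accurate fits are thus compatible with the theorem, but already use roughly half of all the information available.

## 6 Conclusion

Under a positive trend, the baseline of the GP-DHP can be learned exactly when the kernel has an inhibitory lag. Inhibition also improves the rate for the kernel shape from $\sqrt T$ to $T$, for almost every parameter.

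The positive results assume a correctly specified model with fixed memory and hyperparameters, and they do not analyze forward validation. The impossibility result covers every procedure. When negative coefficients are tied we prove consistency but not exact rates.

# Supplementary Material

Positive constants $c,C$ may change from line to line and do not depend on $t$ or $T$. We use the maximum norm $|\cdot|$ and write

$$
\langle x\rangle=1+|x|,\qquad \psi=\log h,\qquad q(n,x)=\log p(n\mid x),\qquad \Gamma_t=1+N_t/\langle\ell_t\rangle .
$$

Derivatives of $q$ are taken in $x$. We also need a longer window:

$$
V_t=t^{-1}(N_{t-1},\dots,N_{t-2D}),\qquad M_t=1+|V_t|,\qquad L_i(v)=a+\sum_{d=1}^Df_dv_{i+d}\quad(0\le i\le D).
$$

For $t>D$ we have $\ell_{t-i}=tL_i(V_t)+O(1)$.

## Appendix A: The observation law and the scaling limit

**Lemma A.1 (observation law).** *Let $\lambda=h(x)$ and $H(x,x')=1\wedge\{\psi(x')-\psi(x)\}^2$.*

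*(i) We have $p(n\mid x)\le C(1+n)^{-1}\{(1+n)/\lambda\}^\kappa e^{-cn/\lambda}$. In particular, $p(n\mid x)\le C/(1+n)$ and $P(\Gamma_t>r\mid\mathcal F_{t-1})\le Ce^{-cr}$.*

*(ii) As $t\to\infty$, $p(n\mid x)=x^{-1}g(n/x)+o(1/t)$, uniformly for $n/t$ and $x/t$ in compact subsets of $(0,\infty)$.*

*(iii) For $k=1,2,3$, $|q^{(k)}(n,x)|\le C(1+n/\langle x\rangle)\langle x\rangle^{-k}$.*

*(iv) We have $\sum_n\sqrt{p(n\mid x)p(n\mid x')}\le e^{-cH(x,x')}$. For $x\ge0$, $H(x,x+y)\ge c\,(1\wedge y^2/\langle x\rangle^2)$.*

*Proof.* Parts (i) and (ii) follow from Stirling's formula, the bound $\lambda\ge\epsilon$, and

$$
p(n\mid x)=\binom{n+\kappa-1}{n}\Bigl(\frac\kappa{\kappa+\lambda}\Bigr)^\kappa\Bigl(\frac\lambda{\kappa+\lambda}\Bigr)^n .
$$

The derivative of $q$ with respect to $\log\lambda$ is $\kappa(n-\lambda)/(\kappa+\lambda)$. It and its next two derivatives are $O(1+n/\lambda)$. For $x\ge0$, $h\asymp\langle x\rangle$ and $\psi^{(k)}=O(\langle x\rangle^{-k})$. For $x\le0$, $\psi^{(k)}$ decays exponentially. The chain rule gives (iii).

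Write $\lambda=\kappa\sinh^2\omega$. Summing the binomial series shows that the sum in (iv) equals $\cosh^{-\kappa}(\omega-\omega')$. Moreover $d\omega/d\log\lambda=\frac12\tanh\omega\ge c$. The last claim follows from $\psi'(x)\ge c/\langle x\rangle$ for $x\ge-1$ and the monotonicity of $\psi$. ∎

From now on, except in the first proof of Appendix C, some lag is inhibitory. Let $d^*$ be the first lag at which $f$ attains its minimum.

**Lemma A.2 (scaling limit).**

*(i) There are $1<\alpha<\alpha'<2$ with $\sup_tEM_t^{\alpha'}<\infty$.*

*(ii) There is a bounded open box $O\subset(0,\infty)^D$ meeting $\{L=0\}$ with the following property. For each $M$ and all large $t$, on $\{M_{t-2D}\le M\}$,*

$$
P(X_t=n\mid\mathcal F_{t-2D-1})\ge c_Mt^{-D}\qquad\text{for all integer vectors }n\in tO .
$$

*(iii) The chain (1) has a unique invariant law $\pi$, which dominates a positive multiple of Lebesgue measure on $O$. Also $V_t\Rightarrow V$, its stationary window of length $2D$.*

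*(iv) Let $\omega_{t,T}$ be deterministic complex weights with $\sup_T\sum_t|\omega_{t,T}|<\infty$ and $\max_t|\omega_{t,T}|\to0$. For bounded continuous $\Phi$, $\sum_t\omega_{t,T}\{\Phi(W_t)-\pi(\Phi)\}\to0$ in $L^1$.*

*Proof.* (i) Conditionally on the past, $N_t/h(\ell_t)$ has mean one and bounded second moment. By interpolation, its conditional $L^{\alpha'}$ norm is at most a constant $m$ with $mR_+<1$, provided $\alpha'$ is close to one. Thus

$$
\|N_t\|_{\alpha'}\le Ct+m\sum_d(f_d)_+\|N_{t-d}\|_{\alpha'},
$$

and induction gives $\|N_t\|_{\alpha'}\le Ct$.

(ii) For small $\gamma>0$, define $O$ by $|y_{d^*}+a/f_{d^*}|<C_0\gamma$ and $\gamma/2<y_d<\gamma$ for $d\ne d^*$, where $C_0=\sum_d|f_d/f_{d^*}|$. This box meets $\{L=0\}$.

The counts at times $t-2D,\dots,t-D-1$ are all at most $\gamma t$ with conditional probability at least $c_M$. This uses Lemma A.1(ii) and the stochastic monotonicity of the negative binomial in its mean. Now prescribe the next $D$ counts so that $X_t=n\in tO$. Up to and including time $t-d^*$, the latent intensity divided by $t$ is $a+O(\gamma)+o(1)$. At time $t-d^*+i$, with $1\le i<d^*$, it is $a(1-f_i/f_{d^*})+O(\gamma)+o(1)$. By the choice of $d^*$, these values are bounded below by a positive constant when $\gamma$ is small. Each prescribed count therefore has probability at least $c/t$.

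(iii)–(iv) Let $\mathsf P$ be the kernel of (1). The same construction shows that $\mathsf P^{2D}(y,\cdot)$ and $\mathsf P^{2D+1}(y,\cdot)$ dominate a multiple of Lebesgue measure on $O$, uniformly for bounded $y$. So the chain is irreducible and aperiodic, and bounded sets are small.

Lemma B.2 of Brisley et al. gives $\varrho<1$ and positive $w_1,\dots,w_D$ with $(f_d)_+w_1+w_{d+1}\le\varrho w_d$, where $w_{D+1}=0$. Hence $U(y)=1+w^\top y$ satisfies $\mathsf PU\le\varrho U+C$. The geometric ergodic theorem (Meyn and Tweedie, 2009, Theorem 15.0.1) gives a unique $\pi$, with $\|\mathsf P^m(y,\cdot)-\pi\|_{\rm TV}\le Ce^{-cm}U(y)$.

The negative binomial is a gamma mixture of Poisson laws. So if $y_t\to y$, the law of $W_{t+1}$ given $W_t=y_t$ converges to $\mathsf P(y,\cdot)$. Iterating this and using (i),

$$
\lim_{m\to\infty}\limsup_{t\to\infty}E\bigl|E\{\Phi(W_t)\mid\mathcal F_{t-m}\}-\pi(\Phi)\bigr|=0 .
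$$

In particular $W_t\Rightarrow\pi$, and $D$ further steps give $V_t\Rightarrow V$. The bounded variables $\Phi(W_t)-E\{\Phi(W_t)\mid\mathcal F_{t-m}\}$ are uncorrelated at distance at least $m$. Their weighted sum therefore tends to zero in $L^2$, which proves (iv). ∎

## Appendix B: Visits to the bend of the link

Define

$$
\Delta(v)=\min\Bigl\{\frac1{1+|v|},\ \min_{1\le i\le D}|L_i(v)|,\ \min_{1\le i\le D}\bigl(v_i+L_i(v)_-\bigr)\Bigr\},\qquad \Delta_t=\Delta(V_t).
$$

The set $\Omega=\{\Delta>0\}$ is open in $[0,\infty)^{2D}$, and the sets $\{\Delta\ge\eta\}$ are compact. We repeatedly use the following observation:

$$
L_0(v)\le a/2\quad\Longrightarrow\quad v_d\ge c\ \text{ for some inhibitory lag }d. \tag{S1}
$$

**Lemma B.1 (return bound).** *Under (B), for $0<\eta\le1$ and $1\le r\le\eta t$,*

$$
E\bigl[M_t^\alpha;\ |\ell_t|\le r,\ \Delta_t\le\eta\bigr]\le C\eta^c\,r/t. \tag{S2}
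$$

*Consequently, for all $r>0$,*

$$
E\bigl[M_t^\alpha;\ \langle\ell_t\rangle\le r\bigr]\le Cr/t. \tag{S3}
$$

*Without (B), (S3) holds with an extra factor $\log^C(et)$.*

*Proof.* Put $\delta=r/t$ and $\mathcal L=\log(e/\delta)$.

*Step 1 (a bound with logarithms).* We first prove (S2) with an extra factor $\mathcal L^C$. Since $\delta\le\eta$, we may assume that $\delta$ is small, and hence that $t$ is large.

Discard the event that some $\Gamma_{t-i}$, $1\le i\le2D$, exceeds $C_1\mathcal L$. For large $C_1$, Lemmas A.1(i) and A.2(i) and Hölder's inequality bound its contribution by $C\delta^2$. Off this event, $M_t\le C\mathcal L^{2D}M^0$, where $M^0=M_{t-2D}$.

Condition on $\mathcal F_{t-2D-1}$ and consider the cell indices $k_i=\lfloor N_{t-i}/r\rfloor$, $1\le i\le2D$. By Lemma A.1(i) and successive conditioning, each vector of indices has probability at most $C\prod_i(1+k_i)^{-1}$. Summing one factor over its allowed range gives at most $S=C(\mathcal L+\log M^0)$.

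On $\{|\ell_t|\le r\}$, (S1) provides an inhibitory $d$ with $k_d\ge c/\delta$. Given the other indices, only $O(1)$ values of $k_d$ are possible. So this event has conditional probability at most $C\delta S^{2D}$. Multiplying by the bound on $M_t^\alpha$ and taking expectations proves the claim when $\eta$ is bounded away from zero. Condition (B) has not been used so far.

For small $\eta$, the event $\{\Delta_t\le\eta\}$ implies one of three cases, each of which supplies a power of $\eta$.

- *$M_t\ge1/\eta$.* Use $M_t^\alpha\le\eta^cM_t^{\alpha+c}$, with $\alpha+c<\alpha'$.
- *$|L_i(V_t)|\le\eta^{1/2}$ for some $i\ge1$.* Set $f_k=0$ for $k\le0$. The affine form $L_i-(f_{d-i}/f_d)L_0$ does not involve $v_d$, and by (B) its constant term is nonzero. Its value at $V_t$ is $O(\eta^{1/2})$. Hence some coordinate $d'\ne d$ has a nonzero coefficient and $k_{d'}\ge c/\delta$. Given the indices other than $k_d$ and $k_{d'}$, there are at most $C\eta^{1/2}/\delta$ possible values of $k_{d'}$. Summing over $k_d$ and then $k_{d'}$ gains a factor $C\eta^{1/2}$.
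- *$L_i(V_t)>\eta^{1/2}$ and $N_{t-i}\le\eta t$ for some $i\ge1$.* Lemma A.1(i) improves the cell bound at time $t-i$ by a factor $C\eta^{\kappa/2}$.

*Step 2 (removing the logarithms).* Discard the event that $\ell_{t-d}\le0$ and $N_{t-d}\ge ct$ for some $d\le D$. Its contribution is at most $Ce^{-ct}$. For $\zeta=\eta,\eta/2,\dots$, put

$$
B_\zeta=\{|\ell_t|\le r,\ \zeta/2<\Delta_t\le\zeta\},\qquad K=c_0\zeta^3t,
$$

with $c_0$ a small constant.

Suppose $K\ge r$, and split $B_\zeta$ according to the lag $d$ supplied by (S1). Given a path $(N_1,\dots,N_{t-1})$ in this event, add an integer $k\in[0,K]$ to $N_{t-d}$ and leave the other counts unchanged. During this change, $|\ell_{t-i}|\ge\zeta t/4$ for $1\le i\le D$.

The new path has probability at least $c$ times that of the old one. At time $t-d$, this follows from

$$
\frac{p(n+1\mid x)}{p(n\mid x)}=\frac{n+\kappa}{n+1}\cdot\frac{h(x)}{h(x)+\kappa}\ge e^{-C/(\zeta t)} .
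$$

At the later times the counts are at most $2t/\zeta$, so Lemma A.1(iii) gives $|q'|\le C/(\zeta^3t)$.

Each old path has at least $K$ images. Each image has at most $Cr$ preimages, because $f_d\ne0$. The change does not decrease $M_t$, and every image satisfies $|\ell_t|\le CK$ and $\Delta_t\le2\zeta$. By Step 1,

$$
E[M_t^\alpha;B_\zeta]\le\frac{Cr}K\,E\bigl[M_t^\alpha;|\ell_t|\le CK,\ \Delta_t\le2\zeta\bigr]\le C\delta\,\zeta^c\log^C(e/\zeta).
$$

These bounds sum to at most $C\delta\eta^{c/2}$.

The first $\zeta$ with $K<r$ satisfies $\delta\le\zeta\le C\delta^{1/3}$. Step 1 bounds the contribution of the remaining event $\{\Delta_t\le\zeta\}$ by $C\delta\zeta^c\mathcal L^C\le C\delta\eta^{c/2}$. This proves (S2).

For (S3), take $\eta=1$ when $1\le r\le t$. The other ranges of $r$ are immediate. Without (B), use Step 1 alone. ∎

*Proof of Proposition 3.1.* The statements about $\pi$ follow from Lemma A.2. Split $\Omega$ into open pieces according to the set $\mathcal A=\{1\le i\le D:L_i>0\}$. On one piece, the law of $V$ has the following form. Its last $D$ coordinates $y$ are integrated against $\pi$, and the other coordinates outside $\mathcal A$ vanish. Those in $\mathcal A$ have density

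$$
g_{\mathcal A}(v)=\prod_{i\in\mathcal A}L_i(v)^{-1}g\{v_i/L_i(v)\}.
$$

If $\mathcal A$ contains no inhibitory lag, then $L_0(V)\ge a$ on this piece, and we set $\tilde\nu=0$ there. Otherwise fix an inhibitory $j\in\mathcal A$ and write $v'=(v_i)_{i\in\mathcal A\setminus\{j\}}$. Let $v^*(v',y)$ be the vector of the above form whose $j$th coordinate solves $L_0=0$. For continuous $\phi$ with compact support in the piece, extend $\phi g_{\mathcal A}$ by zero and define

$$
\tilde\nu(\phi)=|f_j|^{-1}\iint(\phi g_{\mathcal A})(v^*(v',y))\,dv'\,\pi(dy). \tag{S4}
$$

Changing variables from $v_j$ to $L_0$ gives $(2\delta)^{-1}E[\phi(V);|L_0(V)|<\delta]\to\tilde\nu(\phi)$.

Since $V_t\Rightarrow V$, Lemma B.1 gives, for small $\delta$,

$$
E[(1+|V|)^\alpha;|L_0(V)|<\delta]\le C\delta,\qquad P\{|L_0(V)|<\delta,\ \Delta(V)<\eta\}\le C\eta^c\delta .
$$

So the convergence extends to all bounded continuous $\phi$, and $\int(1+|v|)^\alpha d\tilde\nu<\infty$. The measure $\nu$ is the projection of $\tilde\nu$ onto the first $D$ coordinates. By Lemma A.2(iii), its support contains $O\cap\{L=0\}$. This set spans $\mathbb R^D$, because the hyperplane avoids the origin. ∎

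Call weights as in Lemma A.2(iv) *admissible* if $\sum_t\omega_{t,T}$ has a limit $\bar\omega$ and $\sum_t\omega_{t,T}\,\mathrm e(kb(t)/f_j)\to0$ for every inhibitory $j$ and integer $k\ne0$. Under (C), summation by parts shows that the entries of $z_tz_t^\top/(t\log T)$, $t\le T$, are admissible. So is $\varphi(t/T)/t$, for continuous $\varphi$ with compact support in $(0,1]$.

**Lemma B.2 (averaged local limit).** *Assume (B). For $\phi\in C_c(\Omega\times\mathbb R)$, the variables $U_t=tE\{\phi(V_t,\ell_t)\mid\mathcal F_{t-D-1}\}$ are uniformly bounded. For admissible weights, $\sum_t\omega_{t,T}U_t\to\bar\omega\iint\phi\,d\tilde\nu\,dx$ in $L^1$.*

*Proof.* We may work in one piece of $\Omega$. If $\mathcal A$ has no inhibitory lag, (S1) and Lemma A.1(i) give $U_t=O(te^{-ct})$. Otherwise choose $j$ as in (S4), and put $y=X_{t-D}/t$.

Write the conditional expectation as a sum over the values $n$ of $X_t$, with probabilities $\prod_ip(n_i\mid\ell_{t-i})$. On the support of $\phi$, the factors with $i\in\mathcal A$ have product $t^{-|\mathcal A|}\{g_{\mathcal A}+o(1)\}$, by Lemma A.1(ii). Each other factor is at most $Ce^{-cn_i}$ and converges to the $\mathrm{NB}\{\epsilon,\kappa\}$ mass at $n_i$.

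Given the other coordinates, only $O(1)$ values of $n_j$ contribute. This proves boundedness. It also lets us fix the coordinates outside $\mathcal A$ and then sum over them by dominated convergence.

With those coordinates fixed, put $n'=(n_i)_{i\in\mathcal A\setminus\{j\}}$. Every contributing term has $V_t=v^*(n'/t,y)+O(1/t)$. Up to a uniform $o(1)$, the sum over the coordinates in $\mathcal A$ is therefore

$$
t^{1-|\mathcal A|}\sum_{n'}\Psi\Bigl(n'/t,\ y,\ b(t)+\sum_{i\ne j}f_in_i\Bigr),\qquad \Psi(v',y,x)=g_{\mathcal A}(v^*)\sum_{m\in\mathbb Z}\phi(v^*,x+f_jm).
$$

The function $\Psi$ is continuous, has compact support in $(v',y)$, and is periodic in $x$. Approximate it uniformly by a Fejér sum $\sum_k\Psi_k(v',y)\,\mathrm e(kx/f_j)$. For each $k$, the sum

$$
t^{1-|\mathcal A|}\sum_{n'}\Psi_k(n'/t,y)\prod_{i\in\mathcal A\setminus\{j\}}\mathrm e(kf_in_i/f_j)
$$

converges uniformly in $y$. Its limit is $\int\Psi_k\,dv'$ if all these $kf_i/f_j$ are integers, and zero otherwise.

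Hence, for large $t$, $U_t$ is within any prescribed error of a finite sum $\sum_k\Phi_k(W_{t-D})\,\mathrm e(kb(t)/f_j)$, with $\Phi_k$ bounded and continuous. By (S4), $\pi(\Phi_0)=\iint\phi\,d\tilde\nu\,dx$. Apply Lemma A.2(iv) to each term. Admissibility removes the terms with $k\ne0$. ∎

## Appendix C: Consistency and rates

*Proof of Theorem 4.1(i).* If $f\ge0$, then $\ell_t\ge at-C$. Changing $\beta$ changes $\ell_t$ by a bounded amount. By Taylor's theorem and Lemma A.1(iii), the conditional Kullback–Leibler divergence at time $t$ is at most $C/t^2$, in both directions. The two laws of the infinite sequence thus have finite divergence in both directions, and so are equivalent. An estimator converging in probability to a constant under one has the same limit under the other. ∎

If all $f_d>0$, we also have $|X_t|\le C\langle\ell_t\rangle$. Changing $f$ by $w/\sqrt T$ then gives divergence $O(1/T)$ per observation. The laws are contiguous, which proves the comparison after Theorem 4.2.

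We return to inhibitory kernels. The latent intensity under $\theta_u$ is $\ell_t+u^\top A_t$, where

$$
A_t=\Bigl(\frac{z_t}{\sqrt{\log T}},\frac{\ell_t}{\sqrt T},\frac{X_t}T\Bigr).
$$

**Lemma C.1 (separation).** *For each $\varepsilon>0$ there are $c>0$ and events $\mathcal E_T$ such that, for large $T$, $P(\mathcal E_T)\ge1-\varepsilon$ and*

$$
E[Z_T(u)^{1/4};\mathcal E_T]\le\exp\{-c(|u|\wedge T^{1/8})\}\qquad\text{for all }|u|\ge1 .
$$

*Proof.* *Step 1 (reduction).* Put $m=2D+1$ and $H_t=H(\ell_t,\ell_t+u^\top A_t)$. Let $S=\sum_{t\le T}H_t$ and $\bar S=\sum_{t\le T}E(H_t\mid\mathcal F_{t-m})$. Lemma A.1(iv) gives $E[Z_T^{1/2}e^{cS}]\le1$, and we may take $cm\le1$.

Since $0\le H_t\le1$, we have $E(e^{-cmH_t}\mid\mathcal F_{t-m})\le\exp\{-\tfrac12cmE(H_t\mid\mathcal F_{t-m})\}$. Iterating along each residue class modulo $m$ and applying Hölder's inequality gives $Ee^{-cS+c\bar S/2}\le1$. By Cauchy–Schwarz,

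$$
E[Z_T^{1/4}e^{c\bar S/4}]\le1 .
$$

It suffices to show $\bar S\ge c(|u|\wedge T^{1/8})$ on $\mathcal E_T$. Since $\psi$ is monotone, $\bar S$ increases along rays in $u$. We may therefore assume $1\le R:=|u|\le T^{1/8}$.

*Step 2 (good times).* Call $t$ good if $M_{t-2D}\le M$. Let $\mathcal E_T$ be the event that $[T/2,T]$ contains at least $T/4$ good times and

$$
\sum_{T^{1/4}\le t\le T^{1/2},\ t\text{ good}}t^{-1}z_tz_t^\top\succeq\tfrac18(\log T)\Sigma .
$$

By (A), Lemma A.2(i) and Markov's inequality, $P(\mathcal E_T^c)\le C/M$ for large $T$. Fix $M$ with $C/M\le\varepsilon$.

Choose a basis of $\mathbb R^D$ in $O\cap\{L=0\}$, and a small cube in $O$ around each basis point. For every $w$, one of these cubes $Q$ has $|w^\top y|\ge c|w|$ throughout. Put $r_0=1+|f_{d^*}|$. For $r_0\le r\le ct$, each $tQ$ contains at least $crt^{D-1}$ lattice points with $0\le b(t)+f^\top n\le r$. This is seen by choosing $n_{d^*}$ last. By Lemma A.2(ii), at good times,

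$$
P(W_t\in Q,\ 0\le\ell_t\le r\mid\mathcal F_{t-m})\ge cr/t. \tag{S5}
$$

*Step 3 (the three directions).* We use the lower bound on $H$ in Lemma A.1(iv).

If $|u_3|=R$, take good $t\in[T/2,T]$, $r=r_0R$, and the cube for $w=u_3$. On the event in (S5), $|u^\top A_t|\ge cR-o(R)$, so $H_t\ge c$. Thus $\bar S\ge cR$.

If $|u_2|=R$, take good $t\in[T/2,T]$ and a fixed sub-box of $O$ on which $L\ge c$. With conditional probability at least $c$, $W_t$ lies in this box. Then $|u^\top A_t|\ge cR\sqrt T$ and $H_t\ge cR^2/T$. Thus $\bar S\ge cR^2$.

If $|u_1|=R$, take good $t\in[T^{1/4},T^{1/2}]$ and $r=r_0R$. On the event in (S5),

$$
u^\top A_t=\{u_1^\top z_t+o(R)\}/\sqrt{\log T},\qquad H_t\ge c(u^\top A_t)^2/r^2 .
$$

Summing and using the definition of $\mathcal E_T$ gives $\bar S\ge cR^2/r\ge cR$. ∎

Define the predictable quantities

$$
\rho_t=\frac1{\langle\ell_t\rangle\sqrt{\log T}}+\frac1{\sqrt T},\qquad \chi_t=\frac{tM_t}{T\langle\ell_t\rangle},
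$$

so that $|A_t|\le C\langle\ell_t\rangle(\rho_t+\chi_t)$. Under (B), for $x>0$ and $K\ge1$,

$$
E\sum_{t\le T}\rho_t^2\le C,\qquad P(\chi_t\ge x,\ M_t\ge K)\le\frac{CK^{1-\alpha}}{xT},\qquad E\sum_{t\le T}\chi_t^2\mathbf 1\{\chi_t\le x\}\le Cx. \tag{S6}
$$

The first bound follows from $E\langle\ell_t\rangle^{-2}\le C/t$, a consequence of (S3). For the second, apply (S3) on each event $\{2^kK\le M_t<2^{k+1}K\}$ and sum. The third follows by integrating the second.

**Lemma C.2 (regularity).** *Under (B), for all sufficiently large $R$ and $T$, with probability at least $1-C/R$,*

$$
\sup_{|u|\le2R}|\nabla\log Z_T(u)|\le R^C .
$$

*Without (B), the same holds for $R\ge(\log T)^{1/4}$.*

*Proof.* If $R\ge c\sqrt T$, use $|q'|\le C(1+n)$ and $P(\max_{t\le T}N_t>RT^2)\le C/R$.

Now let $R\le c\sqrt T$, with $c$ small. By (S6), with probability at least $1-C/R$, all $\chi_t\le R$, and $M_t\le R^{2/(\alpha-1)}$ whenever $\chi_t\ge c/R$. On this event,

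$$
\sup_{|u|\le2R}|q''(N_t,\ell_t+u^\top A_t)|\le R^C\,\Gamma_t\langle\ell_t\rangle^{-2}\qquad(t\le T). \tag{S7}
$$

Indeed, Lemma A.1(iii) gives this directly if $|u^\top A_t|\le\langle\ell_t\rangle/2$ throughout the ball. Otherwise $\langle\ell_t\rangle\le CR(1+tM_t/T)$, so either $\langle\ell_t\rangle\le CR$ or $\chi_t\ge c/R$. In both cases $\langle\ell_t\rangle\le R^C$, and the bound $|q''|\le C(1+N_t)$ suffices.

The Hessian on the ball is therefore at most $R^C\sum_t(\rho_t+\chi_t)^2\Gamma_t\mathbf 1\{\chi_t\le R\}$. By (S6), this sum has mean at most $CR$. The gradient at zero, restricted to times with $\chi_t\le R$, is a martingale with second moment at most $CR$. Markov's inequality completes the proof under (B).

Without (B), the bounds (S6) acquire a power of $\log T$. For $R\ge(\log T)^{1/4}$ this is at most a power of $R$, and the argument applies with higher powers of $R$ as truncation levels. ∎

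*Proofs of Theorems 4.1(ii) and 4.2.* Cover each dyadic shell $R\le|u|\le2R$ by a net of polynomial size in $R$. By Lemma C.2, the mesh can be chosen so that $\log Z_T$ is within one of its value at a net point, except with probability $C/R$. Apply Lemma C.1 and Markov's inequality at the net points. On $\mathcal E_T$, the failure probability for one shell is at most $C/R+R^Ce^{-c(R\wedge T^{1/8})}$.

Summing over shells, for each $\varepsilon>0$ there are $c$ and $R_1$ such that, for large $T$, with probability at least $1-2\varepsilon$,

$$
\log Z_T(u)\le-c(|u|\wedge T^{1/8})\qquad\text{for all }R_1\le|u|\le T^3. \tag{S8}
$$

Under (B), $R_1$ is a constant. Without (B), we take $R_1=(\log T)^{1/4}$.

For $|u|>T^3$, we have $|\theta_u-\theta|\ge c|u|/T$, so the prior density is at most $Ce^{-c|u|^2/T^2}$. Also $\sup_u\log Z_T(u)\le-\sum_tq(N_t,\ell_t)$. A law on $\mathbb N_0$ with mean $\lambda$ has entropy at most $1+\log(1+\lambda)$, so this sum is $O_P(T\log T)$. Hence both the supremum and the integral of $Z_T$ times the prior density over $\{|u|>T^3\}$ tend to zero in probability.

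The prior density is bounded and $Z_T(0)=1$. So the local coordinate $\hat u$ of the MAP is $O_P(1)$ under (B), and $O_P((\log T)^{1/4})$ in general. This proves the rates and consistency.

Finally, under (B), Lemma C.2 gives $\log Z_T(u)=O_P(1)$. Contiguity follows from

$$
P_\theta^T(B)\le P_\theta^T\{Z_T(u)<e^{-K}\}+e^KP^T_{\theta_u}(B).
$$

An estimator with error of smaller order under $\theta_u$ is therefore equally close to the value at $\theta_u$ under $\theta$. For suitable $u$, it cannot also have error of smaller order under $\theta$. ∎

## Appendix D: Proof of the limit laws (Theorem 4.3)

Write $\tilde u=(u_1,u_2,0)$ and

$$
\xi_t=\tilde u^\top A_t\,q'(N_t,\ell_t),\qquad \sigma_t^2=(\tilde u^\top A_t)^2\iota(\ell_t).
$$

The $\xi_t$ are martingale differences with conditional variances $\sigma_t^2$. They satisfy $|\xi_t|\le C\rho_t\Gamma_t$, and $\max_t\rho_t\le2/\sqrt{\log T}$. We realize the Poisson process of Section 4.3 as a projection of one with intensity $\mu=\tau^{-1}d\tau\,\tilde\nu(dv)\,dx\,p(n\mid x)$.

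*Step 1 (the Gaussian directions).* By (S2) and (S3), for large $t$,

$$
tE[\iota(\ell_t);\ |\ell_t|>K\text{ or }\Delta_t\le\eta]\le C/K+CK\eta^c .
$$

In $(\log T)^{-1}\sum_tz_tz_t^\top\iota(\ell_t)$, we may thus approximate $\iota(\ell_t)$ by $\phi(V_t,\ell_t)$, with $\phi\in C_c(\Omega\times\mathbb R)$. Replacing this by its conditional mean given $\mathcal F_{t-D-1}$ makes an error with second moment $O(1/\log T)$. Lemma B.2 then gives the limit $I_1$.

Next, $\ell_t^2\iota(\ell_t)$ is bounded and differs from $\kappa\mathbf 1\{L(W_t)>0\}$ by $o_P(1)$. Since $\pi(L=0)=0$, Lemma A.2(iv) gives $T^{-1}\sum_t\ell_t^2\iota(\ell_t)\to I_2$. By (S3), the cross term has mean absolute value $O(T^{-1/2}\log^2T)$. Therefore, in probability,

$$
\sum_t\sigma_t^2\to\sigma^2:=u_1^\top I_1u_1+I_2u_2^2 .
$$

Now expand $\log Z_T(\tilde u)$ to second order, using $E(q''\mid\mathcal F_{t-1})=-\iota(\ell_t)$. The centered second-order term has variance at most $CE\sum\rho_t^4$. The remainder has mean absolute value at most $CE\sum\rho_t^3$. Both tend to zero, so

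$$
\log Z_T(\tilde u)=\sum_t\xi_t-\sigma^2/2+o_P(1). \tag{S9}
$$

*Step 2 (splitting the likelihood).* On the event used in (S7), with $R\ge|u|$ fixed, the mixed second difference satisfies

$$
|\log Z_T(u)-\log Z_T(\tilde u)-\log Z_T(0,0,u_3)|\le C_R\sum_t\rho_t\chi_t\Gamma_t\mathbf 1\{\chi_t\le R\}.
$$

By (S6) and Cauchy–Schwarz, the terms with $\chi_t\le x$ have total mean at most $C\sqrt x$. The others have total mean at most $CR/(x\sqrt{\log T})$. Letting $T\to\infty$, then $x\to0$, then $R\to\infty$ shows that the left side is $o_P(1)$.

*Step 3 (joint convergence).* Let $F(\tau,v,x,n)$ be real and continuous, and vanish unless $(\tau,v,x)$ lies in a compact subset of $(0,1]\times\Omega\times\mathbb R$. Let $B_t\in\mathcal F_{t-1}$ be the event that $(t/T,V_t,\ell_t)$ lies in that set. Put

$$
F_t=F(t/T,V_t,\ell_t,N_t),\qquad d_t=e^{\mathrm iF_t}-1,\qquad \gamma_t=E(d_t\mid\mathcal F_{t-D-1}).
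$$

Lemma B.2 gives $P(B_t\mid\mathcal F_{t-D-1})\le C/T$. It also gives $\sum_t\gamma_t\to\int(e^{\mathrm iF}-1)\,d\mu$ in probability. For this, first average over $N_t$, then approximate uniformly by finite sums of products $\varphi(\tau)\phi(v,x)$.

Set $\xi_t=\sigma_t=0$ once $\sum_{r\le t}\sigma_r^2$ exceeds $\sigma^2+1$. This changes nothing with probability tending to one, and it makes

$$
\Pi_t=\exp\sum_{r\le t}\bigl(\mathrm i\xi_r+\mathrm iF_r+\sigma_r^2/2-\gamma_r\bigr)
$$

uniformly bounded. Given $\mathcal F_{t-1}$, the variable $e^{\mathrm i\xi_t+\sigma_t^2/2}-1$ has mean $O(\rho_t^3)$ and mean absolute value $O(\rho_t)$. Also $|d_t|\le2\cdot\mathbf 1_{B_t}$ and $|\gamma_t|\le C/T$. Telescoping gives

$$
E\Pi_T-1=\sum_tE[\Pi_{t-1}(d_t-\gamma_t)]+o(1)=\sum_tE[(\Pi_{t-1}-\Pi_{t-D-1})(d_t-\gamma_t)]+o(1).
$$

Here

$$
|\Pi_{t-1}-\Pi_{t-D-1}|\le C\sum_{r=t-D}^{t-1}(\rho_r\Gamma_r+\mathbf 1_{B_r}+1/T).
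$$

The right side has mean $o(1)$, so the terms containing $\gamma_t$ vanish in the limit. On $B_t$, each of these times $r$ has $|\ell_r|\ge cT$. Hence $B_r$ fails and $\rho_r\le C/\sqrt T$. Since $E[\Gamma_r;B_t]\le C(\log T)/T$, the terms containing $d_t$ vanish too. Thus $E\Pi_T\to1$, and

$$
E\exp\Bigl\{\mathrm i\sum_t(\xi_t+F_t)\Bigr\}\to\exp\Bigl\{-\sigma^2/2+\int(e^{\mathrm iF}-1)\,d\mu\Bigr\}. \tag{S10}
$$

This is joint convergence to independent Gaussian and Poisson sums.

*Step 4 (removing the cutoff).* Let $y$ denote the first $D$ coordinates of $v$, and put $F^w=q(n,x+\tau w^\top y)-q(n,x)$. Then $\log Z_T(0,0,w)=\sum_tF^w_t$. For fixed $R$, small $\eta$, and predictable multipliers $|k_t|\le1$,

$$
E\sup_{|w|\le R}\Bigl|\sum_tk_tF_t^w\mathbf 1\{\chi_t\le\eta\}\Bigr|\le C_R\sqrt\eta. \tag{S11}
$$

Indeed, by (S6) and Lemma A.1(iii), the linear Taylor term is a martingale with variance $O(\eta)$, and the remainder has mean $O(\eta)$.

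With probability arbitrarily close to one, all points $(t/T,V_t,\ell_t)$ with $\chi_t>\eta$ lie in a fixed compact subset of $(0,1]\times\Omega\times\mathbb R$. To see this, use (S6) to exclude small $t/T$ and large $M_t$. This bounds $\ell_t$, and (S2) then excludes small $\Delta_t$.

For the Poisson process, put $\chi=\tau(1+|v|)/\langle x\rangle$. Then $\mu(\chi>\eta)\le C/\eta$. So there are finitely many points with $\chi>\eta$, and (S11) holds by conditioning on all the $(\tau,v,x)$. This proves that (2) converges, and that continuous compactly supported cutoffs give the same limit.

Apply (S10) to linear combinations of cut-off versions of $F^w$, and then remove the cutoff. Together with (S9) and Step 2, this gives convergence of the finite-dimensional distributions of $\log Z_T$. Lemma C.2 gives tightness, which proves (i).

*Step 5 (the MAP).* The bound (S8) passes to the limit. So $Z$ almost surely decays at least exponentially, and $\Lambda$ attains its maximum.

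Since the support of $\nu$ spans $\mathbb R^D$, any two distinct points lie, in some order, in closed rational balls $B_1,B_2$ with the following property. For all $y$ in a set of positive $\nu$-measure, $\min_{B_1}w^\top y>\max_{B_2}w^\top y$.

Consider the Poisson points with such a $y$, with $n=0$, $|x|\le1$ and $\tau\ge\tau_0$. As $q(0,\cdot)$ is strictly decreasing, adding one such point strictly decreases $\max_{B_1}\Lambda-\max_{B_2}\Lambda$. Generate these points as the first $K$ terms of an independent and identically distributed sequence, with $K$ an independent Poisson variable. Given the sequence and all other points, the difference vanishes for at most one value of $K$. The mean of $K$ tends to infinity as $\tau_0\to0$, so the difference vanishes with probability zero.

There are countably many pairs of balls, so the maximizer is unique. The prior ratio tends to one locally uniformly and $\hat u$ is tight. Hence every subsequential limit of $(\hat u,Z_T)$ consists of $Z$ and its maximizer. This proves (ii).

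*Step 6 (the posterior).* Convergence in $L^1$ follows from (i), (S8), and the bound for $|u|>T^3$ in Appendix C. It remains to show that $\Lambda$ is not a negative definite quadratic.

For $\lambda'\ge\lambda$, the divergence of $\mathrm{NB}\{\lambda,\kappa\}$ from $\mathrm{NB}\{\lambda',\kappa\}$ has second derivative $\kappa\lambda'(\kappa+\lambda)/(\kappa+\lambda')^2\le\kappa$ in $\log\lambda'$. For $\delta\ge0$, it follows that

$$
\int\mathrm{KL}\{p(\cdot\mid x)\,\|\,p(\cdot\mid x+\delta)\}\,dx\le\frac\kappa2\,\|\psi'*\mathbf 1_{[0,\delta]}\|_2^2\le C\delta^\alpha .
$$

The last step is Young's inequality, using $\psi'\in L^{2/(3-\alpha)}$.

Take $w=(1,\dots,1)$, so that $w^\top y\ge0$. Each partial sum in (2), evaluated at $rw$, has exponential of mean one. Its own mean is at least $-Cr^\alpha$, because $\nu$ has a finite moment of order $\alpha$. Fatou's lemma gives $E|\Lambda(rw)|\le2+Cr^\alpha$. Since $\alpha<2$, we have $\Lambda(rw)/r^2\to0$ almost surely along $r=2^k$. This is impossible for the logarithm of a Gaussian density, which proves (iii). ∎
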